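# A Short Proof of the Optimal Tuning of Dynamic Droop Control under Proportional Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Pates, and Mallada determined how to tune the dynamic droop controller (iDroop) to minimize frequency variance in a linearized power network whose parameters and noise weights scale with the bus ratings. Their proof computes the variance in closed form and then optimizes it. We prove the same theorem without computing the variance. An energy balance shows that the variance at each bus is a weighted average of the variances under two static droop controllers, namely the low- and high-frequency gains of iDroop. The theorem then reduces to minimizing a function of the form $u+c^2/u$. The argument needs no diagonalization or Lyapunov equation. It retains the scaling of dampings, gains, and noise weights, but allows arbitrary positive inertias. When inertias and turbines are also proportional, the same tool gives a short proof of the zero synchronization cost limit, with a rate.

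## I. Introduction

An inverter that regulates frequency acts on noisy measurements. A large gain suppresses power fluctuations but injects measurement noise into the grid. Under droop control (DC), the same gain also fixes the inverter's share of the steady-state effort. The iDroop controller of Mallada [1] separates these roles by using one gain at low frequencies and another at high frequencies.

The main optimality result for iDroop is [2, Theorem 7]. It gives a range of tunings that improve on the frequency variance of DC and identifies the globally optimal one. The proofs known to us are those in [2] and, for homogeneous networks, in its precursor [3]. Both diagonalize the network, solve a Lyapunov equation for each mode, and study the resulting rational function through three lemmas and a comparison of roots.

We replace this computation by two observations.

- The variance at a bus is an integral of $\kappa_\mathrm{p}^2+\kappa_\omega^2|k|^2$ against a positive weight, where $k$ is the controller's frequency response and $\kappa_\mathrm{p},\kappa_\omega$ are the noise intensities. The integral of the total damping $d+\operatorname{Re}k$ against the same weight depends only on the inertia of the bus.
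- For iDroop, $|k|^2$ and $\operatorname{Re}k$ interpolate between their low- and high-frequency values with the same coefficient.

The tool behind the first observation is classical. It is Bode's resistance integral theorem [4], used as in the derivation of the mean-square thermal voltage on a capacitor from Nyquist's noise formula [5]. For static gains, the variance formula we obtain is also known: see [1], [2], and, for arbitrary inertias with a uniform disturbance-damping ratio, Wang et al. [6]. Pates [7] has used passivity and reciprocity to simplify other optimal control problems on networks. Our contribution is the reduction of the dynamic controller to two static ones.

Section II sets up the model and Section III derives the energy balance. Section IV-A proves the tuning theorem. For completeness, Sections IV-B and IV-C, on which that proof does not depend, cover the two step-response theorems [2, Theorems 8 and 9]. Section V concludes.

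## II. Preliminaries

### A. Power System Model

We use the linearized model of [2]. A connected network has $n$ buses with frequency deviations $\omega_i$, inertias $m_i>0$, and ratings $f_i>0$. Let $M:=\operatorname{diag}(m_i)$ and $F:=\operatorname{diag}(f_i)$. The network Laplacian $L_\mathrm{B}$ is real, symmetric, and positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. Hats on signals denote Laplace transforms. A rational function is *stable* if it has no pole in $\operatorname{Re}s\ge0$.

**Inverter Dynamics 1 (iDroop and DC).** Fix an inverse droop coefficient $\rho>0$, written $r_\mathrm{r}^{-1}$ in [2]. For tunable $\delta,\nu>0$, iDroop is the law

$$
k(s)=\frac{\nu s+\delta\rho}{s+\delta}=\rho\,\ell(s)+\nu\,\bigl(1-\ell(s)\bigr),\qquad \ell(s):=\frac{\delta}{s+\delta}. \tag{1}
$$

DC is the case $\nu=\rho$, in which $k\equiv\rho$.

For $\operatorname{Re}s\ge0$ we have $0\le\operatorname{Re}\ell\le1$, and hence $\operatorname{Re}k>0$.

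**Assumption 1 (Proportionality).** Bus $i$ has damping $f_id$, where $d>0$, and its inverter maps measured frequency to power through $-f_ik(s)$.

**Assumption 2 (Noise scenario).** The turbines are inactive. The power fluctuations are $\kappa_\mathrm{p}F^{1/2}d_\mathrm{p}$ and the measurement errors are $\kappa_\omega F^{-1/2}n_\omega$, where $\kappa_\mathrm{p},\kappa_\omega>0$ and $d_\mathrm{p},n_\omega$ are independent standard white noise vectors.

These are the hypotheses of [2, Theorem 7], without the requirement $m_i=f_im$. The swing equations become

$$
Y(s)\,\hat\omega=F^{1/2}\bigl(\kappa_\mathrm{p}\hat d_\mathrm{p}-\kappa_\omega k(s)\,\hat n_\omega\bigr),\qquad
Y(s):=sM+\bigl(d+k(s)\bigr)F+\frac{L_\mathrm{B}}{s}. \tag{2}
$$

### B. Performance Metrics

For a function $g$ on the imaginary axis, write

$$
\langle g\rangle:=\frac1{2\pi}\int_{-\infty}^{\infty}g(j\xi)\,\mathrm d\xi .
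$$

Let $T$ be the transfer matrix from $(d_\mathrm{p},n_\omega)$ to $\omega$ defined by (2). We show below that it is stable. The *frequency variance* is

$$
\|T\|_{\mathcal H_2}^2=\sum_{i=1}^n\sigma_i^2,\qquad \sigma_i^2:=\bigl\langle (TT^*)_{ii}\bigr\rangle ,
$$

where $\sigma_i^2$ is the stationary variance of $\omega_i$.

## III. Generic Results

We first recall Bode's identity, with its proof.

**Lemma 1 (Resistance integral [4]).** *If $g$ is real rational, stable, and strictly proper, then $\langle\operatorname{Re}g\rangle=\frac12\lim_{s\to\infty}sg(s)$.*

*Proof.* Let $c:=\lim sg(s)$. The function $g-c/(s+1)$ is stable and $O(|s|^{-2})$, so its integral along the imaginary axis vanishes by Cauchy's theorem. Hence $\langle\operatorname{Re}g\rangle=\frac{c}{2\pi}\int\frac{\mathrm d\xi}{1+\xi^2}=\frac c2$. ∎

Applying it to a diagonal entry of $Y^{-1}$ gives all that we need to know about the network.

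**Lemma 2 (Energy balance).** *Under Assumptions 1 and 2, $T$ is stable. For each bus $i$ there is a function $S$, with $0<S(j\xi)\le1/(d^2f_i)$ for $\xi\neq0$, such that*

$$
\sigma_i^2=\bigl\langle(\kappa_\mathrm{p}^2+\kappa_\omega^2|k|^2)\,S\bigr\rangle
\qquad\text{and}\qquad
\frac1{2m_i}=\bigl\langle(d+\operatorname{Re}k)\,S\bigr\rangle. \tag{3}
$$

*Proof.* Let $\operatorname{Re}s\ge0$ and $s\ne0$. Since $M$ and $L_\mathrm{B}$ are positive semidefinite, every $x\in\mathbb C^n$ satisfies

$$
\operatorname{Re}(x^*Yx)\ge(d+\operatorname{Re}k)\,x^*Fx,\quad\text{with equality if }\operatorname{Re}s=0. \tag{4}
$$

In particular, $Y$ is invertible. Let $z$ be the $i$th column of $Y^{-1}$, and put $S:=z^*Fz>0$. Since $z^*Yz=\overline{z_i}$, (4) gives $d\,S\le|z_i|\le\sqrt{S/f_i}$, so $S\le1/(d^2f_i)$. Thus the rational function $z$ is bounded on the closed right half-plane minus the origin, and is therefore stable. This holds for every $i$, so $T$ is stable.

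Because $Y$ equals its transpose, the $i$th row of $Y^{-1}$ is $z^{\mathsf T}$. With (2), this gives the first identity. On the imaginary axis, (4) reads $\operatorname{Re}z_i=(d+\operatorname{Re}k)S$. Since $sz_i(s)\to1/m_i$ as $s\to\infty$, Lemma 1 gives the second identity. ∎

The second identity in (3) says that the kinetic energy $1/(2m_i)$ delivered by a unit impulse at bus $i$ is eventually all dissipated. The weight $S$ depends on the network and on the controller, but we never need to evaluate it.

## IV. Dynamic Droop Control (iDroop)

### A. Power Fluctuations and Measurement Noise

Define

$$
J(x):=\frac{\kappa_\mathrm{p}^2+\kappa_\omega^2x^2}{d+x},\qquad
\nu^\star:=-d+\sqrt{d^2+(\kappa_\mathrm{p}/\kappa_\omega)^2}.
$$

**Corollary 1 (Variance as a weighted average).** *Under Assumptions 1 and 2, for all $\delta,\nu>0$ and each bus $i$,*

$$
\sigma_i^2=\frac{w_iJ(\rho)+(1-w_i)J(\nu)}{2m_i} \tag{5}
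$$

*for some $w_i\in(0,1)$ with $w_i\le\delta\,m_i(d+\rho)/(d^2f_i)$. In particular, $\sigma_i^2=J(\rho)/(2m_i)$ under DC.*

*Proof.* At $s=j\xi$, put $a:=\delta^2/(\delta^2+\xi^2)$. By (1),

$$
\operatorname{Re}k=a\rho+(1-a)\nu,\qquad |k|^2=a\rho^2+(1-a)\nu^2. \tag{6}
$$

With $A:=\langle aS\rangle>0$ and $B:=\langle(1-a)S\rangle>0$, the identities (3) become

$$
\sigma_i^2=A(d+\rho)J(\rho)+B(d+\nu)J(\nu),\qquad \frac1{2m_i}=A(d+\rho)+B(d+\nu).
$$

This is (5) with $w_i:=2m_iA(d+\rho)$. The bound on $w_i$ follows from $S\le1/(d^2f_i)$ and $\langle a\rangle=\delta/2$. ∎

We can now prove the main theorem, which contains [2, Theorem 7].

**Theorem 1 (Optimal tuning for frequency variance).** *Suppose that Assumptions 1 and 2 hold, with arbitrary inertias $m_i>0$.*

1. *If $(\kappa_\mathrm{p}/\kappa_\omega)^2\ne2\rho d+\rho^2$, then for every $\delta>0$ and every $\nu\in[\nu^\star,\rho)$ or $\nu\in(\rho,\nu^\star]$,*
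$$
\|T_\mathrm{iDroop}\|_{\mathcal H_2}^2<\|T_\mathrm{DC}\|_{\mathcal H_2}^2 .
$$
*Moreover, as $\delta\to0$ and $\nu\to\nu^\star$, the variance $\|T_\mathrm{iDroop}\|_{\mathcal H_2}^2$ converges to its infimum over all $\delta,\nu>0$, which is $\kappa_\omega^2\nu^\star\sum_i m_i^{-1}$.*

2. *If $(\kappa_\mathrm{p}/\kappa_\omega)^2=2\rho d+\rho^2$, then $\nu^\star=\rho$. For every $\delta>0$, the variance under iDroop equals that under DC at $\nu=\nu^\star$, and converges to it as $\nu\to\nu^\star$.*

*Proof.* Put $c:=d+\nu^\star$, so that $c^2=d^2+(\kappa_\mathrm{p}/\kappa_\omega)^2$. The two cases are then $\rho\ne\nu^\star$ and $\rho=\nu^\star$. With $u:=d+x$,

$$
J(x)=\kappa_\omega^2\Bigl(u+\frac{c^2}{u}-2d\Bigr).
$$

Hence $J$ decreases strictly on $(0,\nu^\star]$, increases strictly on $[\nu^\star,\infty)$, and has minimum $J(\nu^\star)=2\kappa_\omega^2\nu^\star$.

For $\nu$ in the stated intervals we therefore have $J(\nu)<J(\rho)$, and (5) gives $\sigma_i^2<J(\rho)/(2m_i)$, the value under DC. For every tuning, (5) gives $\sigma_i^2\ge J(\nu^\star)/(2m_i)$. This bound is the limit of $\sigma_i^2$ as $\delta\to0$ and $\nu\to\nu^\star$, because then $w_i\to0$. Summing over $i$ proves part 1. Part 2 follows from (5) by setting $\nu=\rho$ or letting $\nu\to\rho$. ∎

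The proof works bus by bus. In fact, (5) shows that iDroop improves on DC at every bus if $J(\nu)<J(\rho)$, and at no bus otherwise.

**Remark 1 (Relation to the original proof).** The function $\alpha_1(\nu)$, whose sign drives the argument in [2], equals $(d+\rho)\bigl(J(\rho)-J(\nu)\bigr)$. So a weighted average is implicit in the formulas of [2] and [3]. Obtaining it directly removes the need for the modal decomposition, the fourth-order norm formula, the closed-form variances, and the three optimization lemmas [2, Theorem 2, Lemma 2, Corollaries 3 and 9, Lemmas 5–7], as well as the comparison of roots. Our argument does not give the exact weights or the monotonicity of the variance in $\delta$. Neither is part of the theorem.

### B. Synchronization Cost

The step-response results need the full proportionality assumption of [2].

**Assumption 3 (Step scenario).** The inertias are $m_i=f_im$. The turbine at bus $i$ is active and maps frequency to power through $-f_ir_\mathrm{t}^{-1}/(\tau s+1)$, where $r_\mathrm{t},\tau>0$. There is no noise, and a power step $u_0\in\mathbb R^n$ is applied to the system at rest.

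The closed loop is now

$$
\bigl(s\,y(s)F+L_\mathrm{B}\bigr)\hat\omega=u_0,\qquad y(s):=ms+d+k(s)+\frac{r_\mathrm{t}^{-1}}{\tau s+1}.
$$

Following Paganini and Mallada [8], take an $F$-orthonormal basis with $L_\mathrm{B}v_l=\lambda_lFv_l$, where $v_1$ is parallel to $\mathbf 1$, $\lambda_1=0$, and $\lambda_l>0$ for $l\ge2$. Then

$$
\hat\omega=\sum_{l=1}^n\frac{v_l^{\mathsf T}u_0}{s\,y(s)+\lambda_l}\,v_l. \tag{7}
$$

Since $\mathbf 1^{\mathsf T}Fv_l=0$ for $l\geq2$, the first term is the transform of $\bar\omega\mathbf 1$, where $\bar\omega:=\sum_im_i\omega_i/\sum_im_i$ is the *system frequency*. The other terms give $\tilde\omega:=\omega-\bar\omega\mathbf 1$. The *synchronization cost* is $\|\tilde\omega\|_2^2:=\int_0^\infty\tilde\omega^{\mathsf T}\tilde\omega\,\mathrm dt$. The next result is [2, Theorem 8] with an explicit rate.

**Theorem 2 (Vanishing synchronization cost).** *Under Assumptions 1 and 3,*

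$$
\|\tilde\omega\|_2^2\le\sum_{l=2}^n\frac{(v_l^{\mathsf T}u_0)^2}{\min_if_i}\cdot
\frac{\lambda_l+\delta\,(m\delta+d+\nu+r_\mathrm{t}^{-1})}{2\lambda_l^2\,(d+\nu)} .
$$

*In particular, the cost tends to zero as $\delta\to0$ and $\nu\to\infty$, at any relative rate.*

*Proof.* Fix $\lambda>0$ and let $h:=1/(sy+\lambda)$. This function is stable, because $h(0)=1/\lambda$ and $\operatorname{Re}(y+\lambda/s)\ge d$ elsewhere in $\operatorname{Re}s\ge0$. With $a$ as in (6), put $P:=\langle a|h|^2\rangle$ and $Q:=\langle(1-a)|h|^2\rangle$. On the imaginary axis, the rule $\operatorname{Re}g=|g|^2\operatorname{Re}(1/g)$ gives

$$
\operatorname{Re}(yh)=\lambda|h|^2\operatorname{Re}y,\qquad
\operatorname{Re}(\ell h)=|h|^2\bigl(\lambda a-\delta(1-a)R\bigr),
$$

where

$$
R:=\operatorname{Re}\Bigl[\Bigl(1+\frac\delta s\Bigr)y\Bigr]
=m\delta+d+\nu+r_\mathrm{t}^{-1}\frac{1-\delta\tau}{1+\tau^2\xi^2}
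\le m\delta+d+\nu+r_\mathrm{t}^{-1}.
$$

Lemma 1 gives $\langle\operatorname{Re}(yh)\rangle=\frac12$ and $\langle\operatorname{Re}(\ell h)\rangle=0$. Since $\operatorname{Re}y\ge(1-a)(d+\nu)$ by (6), it follows that

$$
Q\le\frac1{2\lambda(d+\nu)},\qquad \lambda P\le\delta\,(m\delta+d+\nu+r_\mathrm{t}^{-1})\,Q .
$$

These inequalities bound $\langle|h|^2\rangle=P+Q$. The claim follows from (7), Parseval's identity, and $\tilde\omega^{\mathsf T}\tilde\omega\le\tilde\omega^{\mathsf T}F\tilde\omega/\min_if_i$. ∎

### C. Nadir

The last tuning result is [2, Theorem 9]. Its original proof is a single cancellation, which we reproduce without claiming any simplification.

**Theorem 3 (Nadir elimination [2]).** *Under Assumptions 1 and 3, if $\delta=\tau^{-1}$ and $\nu=\rho+r_\mathrm{t}^{-1}$, then $\bar\omega$ is monotone and so has no Nadir.*

*Proof.* By (1), $k=\nu-r_\mathrm{t}^{-1}/(\tau s+1)$, so $y=ms+d+\nu$. By (7), $\bar\omega(t)$ is a constant multiple of $1-e^{-(d+\nu)t/m}$. ∎

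Finally, (7) shows that for every $\delta,\nu>0$ each bus frequency converges to $\sum_iu_{0,i}/\bigl(y(0)\sum_if_i\bigr)$. The inverters thus cover the fraction $\rho/(d+\rho+r_\mathrm{t}^{-1})$ of the imbalance in steady state, whichever tuning is used.

## V. Conclusions

When dampings, inverter gains, and noise weights scale with the bus ratings, the variance at each bus under iDroop is a weighted average of the variances under static droop with gains $\rho$ and $\nu$. The weight on $\rho$ vanishes as $\delta\to0$. This proves the optimal tuning theorem of [2] for arbitrary positive inertias, and explains why the best $\nu$ is the best static droop gain. The comparison relies on all buses sharing one function $J$, and we make no claim for networks in which that scaling fails.
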